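# Noisy Bounded Confidence Models with Optimally Placed Radicals: A Sphere Packing Threshold for Stable Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the least noise at which the mean-field bounded confidence model has a locally stable disordered state, when the static distribution of radical opinions can be chosen freely. Opinions lie in a $d$-dimensional cube with even periodic boundary conditions. As the confidence range $R$ tends to zero, the critical noise is $\sigma^2\sim R^{d+2}/\Theta_d$, where $\Theta_d$ is a weighted sphere packing density. Below this level, every stable state is an approximate consensus, whatever the mass and distribution of the radicals. Above it, radicals of mass independent of $R$ can sustain an exponentially stable dispersed state.

We then use Fourier analysis to show that $\Theta_1=1$, $\Theta_8=16$ and $\Theta_{24}=2^{24}$. These values are attained by the integer, $E_8$ and Leech lattices. In every dimension, $\Theta_d$ is within a factor $O(d)$ of the optimal number density of spheres of unit diameter. For scalar opinions, radicals of relative mass $M\ge1$ and $R\ll M^{-1/2}$, the best threshold exceeds $R^3$ by a relative amount of exact order $M^{-1/2}$. A radical density with a single Fourier mode achieves this order.

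## 1. Introduction

Bounded confidence models describe individuals who are attracted only by opinions within a distance $R$ of their own. Attraction gathers the population into clusters, while noise spreads it out. For large populations, this competition is described by a nonlinear Fokker–Planck (FP) equation, and a basic problem is to find how much noise keeps the population disordered.

Without external influence, the problem has been studied in detail. The uniform profile is globally stable for large noise [2]. For scalar opinions and small $R$, it loses linear stability at $\sigma^2\sim\frac43R^3$ [3, 4, 7]. The transition of the free energy minimizer is discontinuous for small $R$ [5], and the exact range of such $R$ was found in [6]. On the circle, global minimizers are uniform or consist of one cluster [7]. The latter work also argues that profiles with several clusters decay through an exchange of mass.

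Kolarijani, Proskurnikov and Mohajerin Esfahani [1] added a distribution of radicals, of relative mass $M$, as an input to the FP equation. They proved exponential convergence to a nearly uniform state under a condition that requires $\sigma^2>4R(3+M)/\pi$, and they remarked that the result extends to multidimensional systems. In their simulations, which use concentrated radicals, the critical noise grows with $M$. Further numerical results appear in [8].

Since the input is infinite-dimensional, one can also try to use it against clustering. This raises the question of how far the noise in a stability result such as [1, Corollary 2.4] can be lowered when the radicals are placed in the most favorable way. We answer this question for local stability. To our knowledge, no sharp bound valid for all radical distributions was previously available.

**Main Contributions.** For the model of [1] and its $d$-dimensional version, with static radicals, we prove the following.

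- (i) For $\sigma\ll R$, each stable state is either an approximate consensus or dispersed, so radicals cannot sustain a stable split into a few large camps (Theorem 2.2).
- (ii) For $d=1$ and $R\to0$, the least noise for a stable dispersed state is $\sigma^2\sim R^3$. We give an explicit input that approaches this value as $M\to\infty$, and show that its rate $M^{-1/2}$ is optimal (Theorem 2.3).
- (iii) For every $d$, the corresponding threshold as $R\to0$ is given by a weighted packing problem (Theorem 2.4).
- (iv) We solve this packing problem for $d=1,8,24$, and to within $1.2\%$ for $d=2$ (Theorem 2.5).

Section 2 describes the model and states the results. Section 3 develops the stability criteria. Sections 4 and 5 locate the threshold on the line and in general dimension. Section 6 treats the packing problem, and Section 7 contains final remarks.

**Notations.** We write $a_+=\max\{a,0\}$, $f\star g$ for convolution on $\mathbb R^d$, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx$. For a density $u$, we put $u(A)=\int_Au$. The total mass of a measure $\mu$ is $|\mu|$. The letters $c,C$ denote positive constants that may change between lines and, unless stated otherwise, depend only on $d$.

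## 2. Model Description and Main Results

### 2.1. Macroscopic Model and Stable States

Let $X=[0,1]^d$, and assume throughout that $0<R\le1/4$. Functions on $X$ are extended to $\mathbb R^d$ so as to be even and $2$-periodic in each coordinate. With $w(x)=x\,\mathbf 1_{|x|\le R}$, the probability density $\rho$ of normal opinions obeys

$$\rho_t=\nabla\cdot\big(\rho\; w\star(\rho+M\rho_r)\big)+\frac{\sigma^2}{2}\Delta\rho. \tag{2.1}$$

For $d=1$, this is the equation of [1]. A *radical input* consists of a mass $M\ge0$ and a continuous probability density $\rho_r$ on $X$. As in [1, 4], order is measured by

$$Q(\rho)=\iint_{X^2}\mathbf 1_{|x-y|\le R}\,\rho(x)\rho(y)\,dx\,dy .$$

Time-dependent solutions are understood to be classical and positive. For smooth data, they exist globally and are unique among periodic functions. For $d=1$, see [1, Theorem 2.1] and its proof. The general case is standard, since the drift is bounded in terms of the total mass. All inputs that we construct are smooth.

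It is convenient to take $R$ as the unit of length. Set

$$L=\frac1R,\qquad \Omega=[0,L]^d,\qquad s=\frac{\sigma^2}{R^{d+2}},\qquad \kappa=\frac{R^2}{\sigma^2}=\frac{L^d}{s},$$

and let $u(y)=\rho(Ry)/s$ and $\nu(y)=M\rho_r(Ry)/s$. Then $u(\Omega)=\kappa$ and $\nu(\Omega)=M\kappa$. Define

$$k(x)=(1-|x|^2)_+,\qquad Kh=k\star h,$$

where $h$ is extended from $\Omega$ by reflections. After time is multiplied by $\sigma^2/(2R^2)$, equation (2.1) becomes

$$u_t=\nabla\cdot\big(u\,\nabla(\log u-K(u+\nu))\big). \tag{2.2}$$

On $\Omega$, the operator $K$ has a symmetric kernel $K(x,y)$, obtained by summing $k(x-y')$ over the mirror images $y'$ of $y$. No image is closer to $x$ than $y$ itself, and at most $2^d$ images contribute. Hence

$$k(x-y)\le K(x,y)\le 2^d\,k(x-y). \tag{2.3}$$

The free energy $F(u)=\int_\Omega(u\log u-\frac12uKu-uK\nu)$ satisfies

$$\frac{d}{dt}F(u)=-\int_\Omega u\,\big|\nabla(\log u-K(u+\nu))\big|^2. \tag{2.4}$$

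The stationary states are therefore the densities of mass $\kappa$ that solve

$$u=z\exp\big(K(u+\nu)\big) \tag{2.5}$$

for some constant $z>0$; compare [1, Lemma 4.1].

**Definition 2.1 (Stability).** A stationary state $u$ is *stable* if

$$\mathcal E_u(h):=\int_\Omega\frac{h^2}{u}-\int_\Omega hKh\ \ge0\qquad\text{for all }h\in L^2(\Omega)\text{ with }\int_\Omega h=0.$$

It is *exponentially stable* if every solution that starts sufficiently close to it in $L^2$ converges to it exponentially in $L^2$.

The first requirement is weak. It holds for every local minimizer of $F$ and for every state that attracts a neighborhood of itself (Lemma 3.1). Our impossibility results apply to all stable states, while our constructions give exponentially stable ones.

### 2.2. Main Theoretical Results

We first separate ordered states from disordered ones.

**Theorem 2.2 (Consensus or dispersion).** *There is a constant $\Gamma_d$ such that, for every $\sigma>0$ and every radical input, each stable state $\rho^s$ has at least one of the following properties.*

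- **(C)** *Some set of diameter at most $R$ has $\rho^s$-mass at least $1-\Gamma_d\sigma^2/R^2$.*
- **(D)** *Every ball of radius $R$ has $\rho^s$-mass at most $\Gamma_d\sigma^2/R^2$ in $X$.*

We call the state a *consensus* in case (C) and *dispersed* in case (D). As $\sigma/R\to0$, the two cases exclude each other and give $Q\to1$ and $Q\to0$, respectively. The next theorem concerns the setting of [1].

**Theorem 2.3 (Threshold on the line).** *Let $d=1$. There are absolute constants $c_*,C_*>0$ for which the following hold.*

- (i) **Lower bound.** *If $\sigma^2\le R^3/(1+4R)$, then for every radical input, every stable state has mass at least $1-4\sigma^2/R^2$ in an interval of length $3R$.*
- (ii) **Construction.** *Let $M\ge1$, $n=\lfloor1/R\rfloor$ and $\rho_r(x)=1+\cos(2\pi nx)$. If $\sigma^2\ge(1+C_*/\sqrt M)\,R^2/n$, then the solution with $\rho_0=1$ converges to an exponentially stable state of period $1/n$. This state has $Q\le2/n$.*
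- (iii) **Cost in mass.** *Let $M\ge1$, $R\le c_*/\sqrt M$ and $\sigma^2\le(1+c_*/\sqrt M)R^3$. Then for every radical input of mass at most $M$, every stable state is a consensus.*

Under the condition in (i), the Cauchy–Schwarz inequality gives $\Vert\rho^s\Vert_{L^2(X)}\ge(1-4R)/\sqrt{3R}$. Thus, for small $R$, no choice of radicals extends convergence to a nearly uniform state into this range, even locally.

To state the general result, call a nonnegative measure $\mu$ on $\mathbb R^d$ a *soft packing* if

$$k\star\mu\le1\quad\text{on the support of }\mu .$$

Unit atoms at mutual distances at least $1$ form a soft packing. Lighter atoms may come closer, and continuous densities are also allowed. Let $N(\ell)$ be the supremum of $|\mu|$ over soft packings supported in $[0,\ell]^d$, and put

$$\Theta_d=\sup_{\ell>0}\frac{N(\ell)}{(\ell+1)^d}. \tag{2.6}$$

Cubes separated by gaps of width $1$ do not interact, so $\Theta_d$ is the optimal mass per unit volume of a soft packing.

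**Theorem 2.4 (Threshold in any dimension).** *Fix $d\ge1$ and $s_0>0$.*

- (i) *Suppose that $s_0<1/\Theta_d$ and that $R$ is small enough, depending on $d$ and $s_0$. If $\sigma^2\le s_0R^{d+2}$, then for every radical input, every stable state is a consensus.*
- (ii) *Suppose that $s_0>1/\Theta_d$. There is a mass $M=M(d,s_0)$ such that, for all small enough $R$ and $\sigma^2=s_0R^{d+2}$, some smooth radical input of mass $M$ has an exponentially stable dispersed state.*

Let $D_d$ be the largest number of points per unit volume of a subset of $\mathbb R^d$ with mutual distances at least $1$. Finding $D_d$ is the sphere packing problem.

**Theorem 2.5 (Value of the threshold).**

- (i) *For every $d$, we have $D_d\le\Theta_d\le\frac e2(d+2)D_d$.*
- (ii) *We have $\Theta_1=1$, $\Theta_8=16$ and $\Theta_{24}=2^{24}$.*
- (iii) *We have $2/\sqrt3\le\Theta_2\le\zeta_1^2/(4\pi)$, where $\zeta_1=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.*

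For comparison, without radicals the uniform state is stable exactly when $s\ge\hat k(\pi j/L)$ for all $j\in\mathbb Z^d\setminus\{0\}$. As $R\to0$, this threshold tends to $\int k$. The limiting critical values of $\sigma^2/R^{d+2}$ are as follows.

| $d$ | Uniform state, no radicals | Best radicals | Ratio |
|---|---|---|---|
| $1$ | $4/3$ | $1$ | $4/3$ |
| $2$ | $\pi/2$ | in $[0.855,\,0.867]$ | $\approx1.8$ |
| $8$ | $\pi^4/120$ | $1/16$ | $\approx13$ |
| $24$ | $\pi^{12}/13!$ | $2^{-24}$ | $\approx2490$ |

**Remark 2.6 (Connection to existing works).** Our lower bounds rest on the mass exchange mechanism described, without radicals, in [7]. We test it through the second variation, which does not contain $\nu$. The passage from a quadratic energy to a packing problem is in the spirit of Motzkin and Straus [9].

Theorem 2.5 uses the linear programming method of Cohn and Elkies [10] and the auxiliary functions of [10, 11, 12]. It does not follow from the optimality of the $E_8$ and Leech packings, because soft packings form a larger class. The universal optimality theorem [13] does not cover it either, since that theorem concerns equal weights and completely monotone potentials. The additional ingredient is Lemma 6.2.

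## 3. Stability and Mass Exchange

This section relates Definition 2.1 to the dynamics and proves Theorem 2.2.

**Lemma 3.1 (Stability criteria).** *Let $u$ be a stationary state.*

- (i) *If $u$ is a local minimizer of $F$, or attracts all solutions starting in an $L^2$ neighborhood of $u$, then $u$ is stable.*
- (ii) *If $\int hKh\le\theta\int h^2/u$ for some $\theta<1$ and all $h\in L^2(\Omega)$, then $u$ is exponentially stable.*
- (iii) *The inequality in (ii) holds if $K(u\phi)\le\theta\phi$ for some continuous $\phi>0$.*

*Proof.* (i) The free energy is continuous on nonnegative $L^2$ functions and decreases along solutions. In both cases, therefore, $F(u+\varepsilon h)\ge F(u)$ for smooth $h$ of mean zero and small $|\varepsilon|$. The second derivative at $\varepsilon=0$ is $\mathcal E_u(h)$. The claim follows by density.

(ii) In this part, constants may depend on $u$, $L$ and $\theta$. Write a solution as $u+h$ and put $\psi=h/u-Kh$. Equations (2.2) and (2.5) give

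$$h_t=\nabla\cdot(u\nabla\psi)-\nabla\cdot(h\nabla Kh).$$

The quantity $E=\mathcal E_u(h)=\int h\psi$ is comparable to $\Vert h\Vert_{L^2}^2$. Since $\Vert\nabla Kh\Vert_{L^\infty}\le C\Vert h\Vert_{L^2}$, integration by parts and Young's inequality yield

$$E'=-2\int u|\nabla\psi|^2+2\int h\,\nabla Kh\cdot\nabla\psi\le-\int u|\nabla\psi|^2+CE^2 .$$

As $h$ has mean zero, Poincaré's inequality gives $E\le C\sqrt E\,\Vert\nabla\psi\Vert_{L^2}$. Hence $E'\le-cE+CE^2$, and $E$ decays exponentially if it is initially small.

(iii) This is the Schur test. Multiply the inequality

$$2|h(x)h(y)|\le\frac{h(x)^2}{u(x)}\,\frac{u(y)\phi(y)}{\phi(x)}+\frac{h(y)^2}{u(y)}\,\frac{u(x)\phi(x)}{\phi(y)}$$

by $K(x,y)$ and integrate. ∎

For a measurable set $A\subset\Omega$ with $u(A)>0$, define

$$\chi(A)=\frac1{u(A)^2}\iint_{A^2}K(x,y)u(x)u(y)\,dx\,dy-\frac1{u(A)} .$$

We call $A$ *supercritical* if $\chi(A)>0$. Null sets are not supercritical.

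**Lemma 3.2 (Mass exchange).** *Let $u$ be stable, and let $A,B$ be disjoint sets of positive mass. Then*

$$\chi(A)+\chi(B)\le2\sup_{A\times B}K. \tag{3.1}$$

*In particular, if $A$ is supercritical and $\operatorname{dist}(A,B)\ge1$, then $B$ is not supercritical and $u(B)\le1/\chi(A)$.*

*Proof.* Insert $h=u\mathbf 1_A/u(A)-u\mathbf 1_B/u(B)$ into $\mathcal E_u(h)\ge0$ to obtain (3.1). If $\operatorname{dist}(A,B)\ge1$, the right side vanishes by (2.3). Then $-1/u(B)\le\chi(B)\le-\chi(A)$. ∎

*Proof of Theorem 2.2.* Let $\varepsilon=2^{-d-4}$. Partition $\Omega$ into congruent cubes of diameter between $\varepsilon/2$ and $\varepsilon$, and call a cube *heavy* if its mass is at least $4$. If no cube is heavy, every unit ball has mass at most $C$. Division by $\kappa$ gives (D).

Suppose now that heavy cubes exist, and let $H$ be their union. On a heavy cube $A$, we have $K\ge1-\varepsilon^2\ge3/4$, so $\chi(A)\ge1/2$.

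If two heavy cubes $A,B$ contained points more than $1$ apart, then $\operatorname{dist}(A,B)\ge1-2\varepsilon$. By (2.3), $K\le2^{d+2}\varepsilon=1/4$ on $A\times B$, which contradicts (3.1). Thus $H$ has diameter at most $1$.

Fix a heavy cube $A$. By Lemma 3.2, the points at distance at least $1$ from $A$ carry mass at most $2$. The other points lie in at most $C$ cubes, and those outside $H$ have mass less than $4$ each. Hence $u(\Omega\setminus H)\le C$, which gives (C). ∎

## 4. Threshold on the Line

This section is concerned with Theorem 2.3, so $d=1$ throughout.

### 4.1. Lower Bound on the Noise

**Lemma 4.1 (Exceptional window).** *Let $u$ be stable, and put $g(x)=|x|(1-|x|)_+$. There is an interval $W=[a,a+1]\cap\Omega$ such that $A=\Omega\setminus W$ satisfies*

$$u(A)\ge\frac{u(A)^2}{L}+\iint_{A^2}g(x-y)u(x)u(y)\,dx\,dy. \tag{4.1}$$

*In particular, $u(A)\le L$.*

*Proof.* A set $S$ fails to be supercritical exactly when

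$$\iint_{S^2}K(x,y)u(x)u(y)\,dx\,dy\le u(S). \tag{4.2}$$

This inequality passes to increasing unions. Let $a$ be the supremum of those $t\in[0,L]$ for which $[0,t]$ has no supercritical subset. Then $[0,a)$ satisfies (4.2).

For $a<t\le L$, the interval $[0,t]$ has a supercritical subset, so $\Omega\cap[t+1,\infty)$ satisfies (4.2) by Lemma 3.2. Letting $t\downarrow a$, we find that $\Omega\cap(a+1,\infty)$ does too. The two parts of $A$ do not interact, so $A$ satisfies (4.2).

Now write $k=T+g$, where $T(x)=(1-|x|)_+$. We have $\hat T\ge0$ and $\hat T(0)=1$. Expanding $v=u\mathbf 1_A$ in cosines gives $\int_\Omega v\,(T\star v)\ge u(A)^2/L$. Since $g\ge0$, its mirror image terms can be dropped, and (4.1) follows. ∎

*Proof of Theorem 2.3(i).* The hypothesis says that $\kappa\ge L+4$, so Lemma 4.1 gives $u(W)\ge4$. A probability measure on $W$ has variance at most $1/4$. The mean of $1-(x-y)^2$ over $W^2$ is therefore at least $1/2$, and $\chi(W)\ge1/4$.

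By Lemma 3.2, the set $\Omega\setminus[a-1,a+2]$ has mass at most $4$. It remains to divide by $\kappa$ and return to the original variables. ∎

### 4.2. Stabilization by Periodic Radicals

*Proof of Theorem 2.3(ii).* Put $p=L/n\in[1,5/4]$ and $m=\kappa/n=p/s$. The hypothesis reads

$$m\le(1+C_*/\sqrt M)^{-1}. \tag{4.3}$$

The transform $\hat k(\xi)=4(\sin\xi-\xi\cos\xi)/\xi^3$ is negative on $[8\pi/5,2\pi]$. Consequently,

$$K\nu(y)=\text{const}-b\cos(2\pi y/p),\qquad b=\frac Ms\,|\hat k(2\pi/p)|\ge c\,mM .$$

We show that every $p$-periodic stationary state is exponentially stable, and then that the solution approaches one of them.

*Concentration.* Let $u$ be a $p$-periodic stationary state. Each cell $I_i=[ip,(i+1)p]$ has mass $m$, so $0\le Ku\le2m\le2$. Let $r(y)$ be the distance from $y$ to the midpoint of its cell, and put $\tau^2=m^{-1}\int_{I_i}r^2u$. By (2.5),

$$\tau^2\le e^2\,\frac{\int_0^{p/2}r^2e^{b\cos(2\pi r/p)}\,dr}{\int_0^{p/2}e^{b\cos(2\pi r/p)}\,dr}\le\frac Cb\le\frac C{mM}. \tag{4.4}$$

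The middle inequality is trivial for $b\le1$. For $b\ge1$, it follows from $8r^2/p^2\le1-\cos(2\pi r/p)\le2\pi^2r^2/p^2$.

*Stability.* Extend $h\in L^2(\Omega)$ evenly to the circle of length $2L$, which consists of $2n$ cells. With $E_i=\int_{I_i}h^2/u$, the Cauchy–Schwarz inequality gives

$$\int_{I_i}|h|\le\sqrt{mE_i},\qquad\int_{I_i}r|h|\le\tau\sqrt{mE_i}.$$

Within one cell, $k(x-y)\le1$. Distinct nonadjacent cells do not interact. For adjacent cells, $p\ge1$ implies

$$k(x-y)\le2(1-|x-y|)_+\le2\big(r(x)+r(y)\big).$$

Each ordered pair of adjacent cells thus contributes at most $2m\tau(E_i+E_j)$ to the quadratic form. Summing over the circle and dividing by two, we obtain

$$\int_\Omega hKh\le\theta\int_\Omega\frac{h^2}u,\qquad\theta=m(1+8\tau)\le m+C_0\sqrt{m/M},$$

where $C_0$ is an absolute constant coming from (4.4). Choose $C_*$ with $C_0\sqrt{1+C_*}<C_*$. Then (4.3) and $M\ge1$ give $\theta<1$, so Lemma 3.1(ii) applies.

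*Convergence.* By uniqueness, the solution $u(t)$ with constant initial data is $p$-periodic. The potentials $\Phi(t)=K(u(t)+\nu)$ are bounded and Lipschitz, uniformly in $t$. Since $F$ is bounded below, the dissipation in (2.4) tends to zero along some sequence $t_j\to\infty$. This dissipation equals

$$4\int_\Omega e^{\Phi}\,\Big|\partial_y\sqrt{ue^{-\Phi}}\Big|^2 .$$

Hence the oscillation of $\sqrt{ue^{-\Phi}}$ tends to zero along $t_j$, while its $L^2$ norm is bounded by conservation of mass. Along a subsequence, this function converges uniformly to a constant, and $\Phi(t_j)$ converges uniformly by the Arzelà–Ascoli theorem.

Thus $u(t_j)$ converges uniformly to a $p$-periodic solution of (2.5). That state is exponentially stable, so the whole trajectory converges to it. In the original variables, an interval of length $2R\le2/n$ has mass at most $2/n$, which gives $Q\le2/n$. ∎

In this construction, the normal agents gather halfway between the peaks of $\rho_r$. They form groups about $R$ apart, each too light to attract mass from the others.

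**Remark 4.2 (Small masses also help).** Fix any $M>0$. The conclusion of Theorem 2.3(ii) also holds whenever $R$ and $|s-4/3|$ are small enough, depending on $M$. In particular, it holds slightly below the threshold without radicals.

By the convergence step, it suffices to show that all $p$-periodic stationary states satisfy Lemma 3.1(iii) with some $\theta<1$. Suppose this fails along a sequence with $p\to1$ and $s\to4/3$. By (2.5), these states are uniformly bounded and Lipschitz. A subsequence therefore converges to a $1$-periodic stationary state $u$ of mean $3/4$, which is not constant because $b>0$.

Let $\phi>0$ be the even $1$-periodic Perron eigenfunction, so that $k\star(u\phi)=\theta\phi$. Since $\hat k(0)=4/3$ and $\hat k(2\pi j)<0$ for integers $j\ne0$,

$$\theta\int_0^1u\phi^2\le\frac43\Big(\int_0^1u\phi\Big)^2\le\int_0^1u\phi^2 .$$

Equality throughout would make both $u\phi$ and $\phi$ constant, so $\theta<1$. Far enough along the subsequence, $\phi(\cdot/p)$ then satisfies Lemma 3.1(iii) with constant $(1+\theta)/2$, a contradiction.

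### 4.3. Cost in Radical Mass

Approaching the value $R^3$ requires the last term of (4.1) to be small, which forces the groups to be narrow. Radicals of bounded mass cannot make them arbitrarily narrow.

*Proof of Theorem 2.3(iii).* By Theorem 2.2, it suffices to exclude a dispersed stable state $u$. For such a state, every interval of length $2$ has mass at most $C$, also after reflection. We may assume that $s\le2$ and that $L$ exceeds any given absolute constant, by taking $c_*$ small. With $A$ and $W$ from Lemma 4.1,

$$L/2\le\kappa\le u(A)+C\le L+C. \tag{4.5}$$

Divide $\Omega$ into $\lceil2L\rceil$ equal intervals $I_j$, and set

$$m_j=u(I_j),\qquad\Lambda_j=1+2\int_{I_j+[-2,2]}(u+\nu).$$

By (4.5), $\sum_j\Lambda_j\le CML$.

Since $k''\ge-2\cdot\mathbf 1_{[-1,1]}$ as a distribution, (2.5) gives $(\log u)''\ge-\Lambda_j$ on $I_j+[-1,1]$. For $x\in I_j$ and $0\le r\le1$, it follows that

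$$u(x+r)+u(x-r)\ge2\sqrt{u(x+r)u(x-r)}\ge2u(x)e^{-\Lambda_jr^2/2}.$$

Integrating over $0\le r\le\Lambda_j^{-1/2}$ and using the local mass bound, we get $u\le H_j:=C\sqrt{\Lambda_j}$ on $I_j$.

A density bounded by $H_j$ with mass $m_j$ satisfies $\int_{I_j}|x-y|u(y)\,dy\ge m_j^2/(4H_j)$ for every $x$. Moreover, $g(r)\ge|r|/2$ for $|r|\le1/2$. Let $\sum'$ denote the sum over intervals disjoint from $W$, which together carry mass at least $\kappa-C\ge L/4$. Hölder's inequality gives

$$\iint_{A^2}g(x-y)u(x)u(y)\,dx\,dy\ge{\sum}'\frac{m_j^3}{8H_j}\ge\frac{(\sum' m_j)^3}{8\big(\sum H_j^{1/2}\big)^2}\ge\frac{c_1L}{\sqrt M}.$$

In the last step we used $\sum\Lambda_j^{1/4}\le CLM^{1/4}$, which follows from concavity.

Insert this bound into (4.1) and divide by $u(A)\le L$. Using (4.5), we obtain

$$\frac1s\le1-\frac{c_1}{\sqrt M}+C_1R$$

with absolute constants $c_1,C_1$. The hypotheses give $1/s\ge1-c_*/\sqrt M$ and $R\le c_*/\sqrt M$. This is a contradiction once $c_*(1+C_1)<c_1$. ∎

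## 5. Threshold in General Dimension

### 5.1. Dispersed States Obey the Packing Bound

**Lemma 5.1 (Capacity of a cube).** *If a cube $A\subset\Omega$ of side $\ell$ is not supercritical, then $u(A)\le\Theta_d(\ell+1)^d$.*

*Proof.* Let $\alpha$ minimize $\iint k(x-y)\,d\alpha(x)\,d\alpha(y)$ among probability measures on the closed cube, and let $I>0$ be the minimum. Varying $\alpha$ towards a point mass shows that $k\star\alpha\ge I$ on the cube. The $\alpha$-average of $k\star\alpha$ is $I$, so by continuity $k\star\alpha=I$ on the support of $\alpha$.

Thus $\alpha/I$ is a soft packing, and $1/I\le N(\ell)$. By (2.3), $0\ge\chi(A)\ge I-1/u(A)$. Hence $u(A)\le N(\ell)$, and (2.6) applies. ∎

*Proof of Theorem 2.4(i).* Let $u$ be stable and dispersed. For $1\le\ell\le L$, partition $\Omega$ into congruent cubes of side between $\ell$ and $2\ell$. By Lemma 3.2, any two supercritical cubes touch, so there are at most $3^d$ of them. By (D), each has mass at most $C\ell^d$. Applying Lemma 5.1 to the other cubes gives

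$$\frac1{s_0}\le\frac\kappa{L^d}\le\Theta_d\Big(1+\frac1\ell\Big)^d+C\frac{\ell^d}{L^d}.$$

With $\ell=\sqrt L$, the right side tends to $\Theta_d<1/s_0$ as $R\to0$. For small $R$, no stable state is therefore dispersed, and Theorem 2.2 completes the proof. ∎

### 5.2. Realization of Soft Packings by Radicals

*Proof of Theorem 2.4(ii).* We first choose a profile that passes the Schur test, and then find radicals that make it stationary.

*Choice of the packing.* By (2.6), there is a soft packing $\mu$ in a cube of side $\ell$ with $s_0|\mu|>(\ell+1)^d$. Choose $p_0>\ell+1$ such that

$$\theta_0:=\frac{p_0^d}{s_0|\mu|}<1,\qquad\hat k(\pi j/p_0)\ne0\quad\text{for all }j\in\mathbb Z^d .$$

The second condition excludes only countably many $p_0$, because $\hat k$ is radial and analytic, with $\hat k(0)>0$.

Center the cube in $P=[0,p_0]^d$, and extend $\mu$ by reflections in the faces of $P$. Different copies are more than $1$ apart, so the extension $\bar\mu$ is a soft packing. The function $\phi_0=\max\{1,k\star\bar\mu\}$ is continuous and equals $1$ on the support of $\bar\mu$. Therefore

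$$k\star(\phi_0\bar\mu)=k\star\bar\mu\le\phi_0 .$$

*Smoothing.* Consider functions $u_0=e^{V_0}$, where $V_0$ is a finite sum

$$V_0(y)=\sum_ja_j\prod_{i=1}^d\cos(\pi j_iy_i/p_0).$$

By the Stone–Weierstrass theorem, they approximate every positive continuous function on $P$ uniformly. They can therefore approximate $\theta_0\mu$ weakly. After adjusting $a_0$, they also have the same mean density as $\theta_0\mu$, namely $1/s_0$.

Since $k$ is Lipschitz, $k\star(\phi_0u_0)$ converges uniformly to $\theta_0\,k\star\bar\mu$ along such an approximation. Fix $\theta\in(\theta_0,1)$. As $\phi_0\ge1$, we can fix $u_0$ so that

$$k\star(\phi_0u_0)<\theta\phi_0\quad\text{on }P. \tag{5.1}$$

*Fitting the domain.* For large $L$, put $p=L/\lfloor L/p_0\rfloor$, so that $p\to p_0$ as $R\to0$. Define $u(y)=u_0(p_0y/p)$ and $\phi(y)=\phi_0(p_0y/p)$. Both functions are even and $2L$-periodic in each coordinate, and $u(\Omega)=L^d/s_0=\kappa$. By (5.1) and continuity in $p$, we have $K(u\phi)\le\theta\phi$ for small $R$.

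*The radicals.* Define

$$\nu_0(y)=\sum_j\frac{a_j}{\hat k(\pi j/p)}\prod_{i=1}^d\cos(\pi j_iy_i/p).$$

For small $R$, the finitely many denominators stay away from zero. Thus $\nu_0$ is bounded uniformly in $R$, and $K\nu_0=\log u$.

Choose a constant $\beta$, independent of $R$, such that $\nu=\nu_0-u+\beta$ is positive. Then $K(u+\nu)=\log u+\text{const}$, so $u$ is stationary for the smooth input $\nu$. The relative mass of this input is

$$M=s_0\big(a_0/\hat k(0)+\beta\big)-1,$$

which does not depend on $R$.

By Lemma 3.1, $u$ is exponentially stable. It is bounded uniformly in $R$, while $\kappa\to\infty$, so (C) fails for small $R$. By Theorem 2.2, it is dispersed. ∎

## 6. Soft Packings: Fourier Analysis

This section proves Theorem 2.5. Following [10], call a continuous function $f$ *admissible* if both $f$ and $\hat f$ are $O((1+|x|)^{-d-\delta})$ for some $\delta>0$. The first lemma is the Poisson summation argument of [10], applied to measures.

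**Lemma 6.1 (Linear programming bound).** *If $f$ is admissible, $f\le k$, $\hat f\ge0$ and $\hat f(0)>0$, then $\Theta_d\le1/\hat f(0)$.*

*Proof.* Let $\mu$ be a soft packing in $[0,\ell]^d$, and put $\mathcal L=(\ell+1)\mathbb Z^d$. For $x,y$ in the cube and $\lambda\in\mathcal L\setminus\{0\}$, we have $k(x-y+\lambda)=0$. By Poisson summation,

$$
\begin{aligned}
|\mu|&\ge\iint k(x-y)\,d\mu\,d\mu\ \ge\iint\sum_{\lambda\in\mathcal L}f(x-y+\lambda)\,d\mu\,d\mu\\
&=\frac1{(\ell+1)^d}\sum_{\xi\in\frac{2\pi}{\ell+1}\mathbb Z^d}\hat f(\xi)\,|\hat\mu(\xi)|^2\ \ge\ \frac{\hat f(0)\,|\mu|^2}{(\ell+1)^d}.
\end{aligned}
$$

The claim follows from (2.6). ∎

A normalized auxiliary function for hard spheres only needs to be nonpositive outside the unit ball. Lemma 6.1 also requires it to lie below a parabola inside the ball. In dimension at least three, this extra condition holds automatically.

**Lemma 6.2 (Parabolic majorant).** *Let $d\ge3$. Suppose that $f$ is radial and admissible, with $\hat f\ge0$, $f(0)=1$, and $f(x)\le0$ for $|x|\ge1$. Then $f\le k$.*

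*Proof.* We use the classical representation of radial positive definite functions [14]. Let $\alpha$ be the law of $|(\xi_1,\xi_2,\xi_3)|$ when $\xi$ has probability density $(2\pi)^{-d}\hat f$. Averaging the Fourier inversion formula over a sphere in the first three coordinates gives

$$f(r)=\int_0^\infty\frac{\sin rt}{rt}\,d\alpha(t),$$

where $f(r)$ is the value at radius $r$. Hence

$$\frac{1-f(r)}{r^2}=\int_0^\infty t^2q(rt)\,d\alpha(t),\qquad q(t)=\frac{t-\sin t}{t^3}. \tag{6.1}$$

We have $t^4q'(t)=3\sin t-t(2+\cos t)\le0$ for all $t>0$. This is the Cusa–Huygens inequality, and it follows from

$$\frac d{dt}\Big(t-\frac{3\sin t}{2+\cos t}\Big)=\Big(\frac{1-\cos t}{2+\cos t}\Big)^2\ge0 .$$

Thus the left side of (6.1) is nonincreasing in $r$. At $r=1$ it is at least $1$, so $f(r)\le1-r^2$ for $0<r\le1$. ∎

*Proof of Theorem 2.5.* (i) Unit atoms at mutual distances at least $1$ form a soft packing. Restricting such configurations to large cubes gives $\Theta_d\ge D_d$.

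For the upper bound, put $r=\sqrt{d/(d+2)}$, and let $\mu$ be a soft packing in $[0,\ell]^d$. Since $k\ge2/(d+2)$ on the ball of radius $r$, each such ball centered in the support has mass at most $(d+2)/2$. Let $S$ be a maximal $r$-separated subset of the support. The balls around $S$ cover the support, so $|\mu|\le\frac{d+2}2\,\#S$. The set $S+(\ell+1)\mathbb Z^d$ is also $r$-separated, and therefore

$$\frac{\#S}{(\ell+1)^d}\le r^{-d}D_d\le eD_d .$$

(ii) For $d=1$, we have $D_1=1$, and Lemma 6.1 applies to $f(x)=(1-|x|)_+$.

Let $r_8=\sqrt2$ and $r_{24}=2$. By [11] for $d=8$ and [12] for $d=24$, there is a radial Schwartz function $G$ on $\mathbb R^d$ with

$$G(0)=\int G=1,\qquad\hat G\ge0,\qquad G(x)\le0\ \text{ for }|x|\ge r_d .$$

By Lemma 6.2, the function $f(x)=G(r_dx)$ lies below $k$. Lemma 6.1 then gives $\Theta_d\le r_d^{\,d}$. The $E_8$ and Leech lattices have covolume $1$ and minimal distance $r_d$, so after rescaling they give $\Theta_d\ge D_d\ge r_d^{\,d}$.

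(iii) The triangular lattice gives the lower bound. By [10, Proposition 6.1 and its proof], the function

$$f(x)=\frac1{1-|x|^2}\left(\frac{2J_1(\zeta_1|x|)}{\zeta_1|x|}\right)^2$$

is admissible on $\mathbb R^2$, with $\hat f\ge0$ and $\int f=4\pi/\zeta_1^2$. Let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_1$. The product formula for $J_1$ gives

$$f(x)=(1-|x|^2)\prod_{i\ge2}\Big(1-\frac{\zeta_1^2|x|^2}{\zeta_i^2}\Big)^2\le k(x),$$

and Lemma 6.1 applies. ∎

## 7. Final Remarks

We have determined how much of the stabilizing role of noise can be taken over by static radicals when the confidence range is small. For scalar opinions, they can lower the critical value of $\sigma^2$ by up to one quarter, and no further. In higher dimensions the gain can be much larger. By Theorem 2.5(i), determining the exponential growth rate of $\Theta_d$ is equivalent to determining that of the sphere packing constant $D_d$.

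The lower bound also applies to the parameters simulated in [1]. For $R=0.1$ and $\sigma=0.01$, Theorem 2.3(i) places at least $96\%$ of every stable state in an interval of length $0.3$. The long-lived four-cluster profiles reported there are therefore not stable stationary states, and no other static radical distribution can make them so.

Our positive results concern local stability and, on the line, convergence from the uniform profile. We do not claim that the dispersed states attract all initial conditions. We have also not determined $\Theta_d$ exactly outside dimensions $1$, $8$ and $24$. A sharp auxiliary function for hard disks was recently given in [15], but the proof of Lemma 6.2 does not apply in the plane. If that function, suitably normalized, lies below $k$, then Lemma 6.1 gives $\Theta_2=2/\sqrt3$; we have not verified this inequality.
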